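# Adaptive kernel deconvolution with unknown directions of anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ on $\mathbb R^d$ is to be recovered from observations corrupted by an additive noise of known law. Comte and Lacour proved an $\mathbb L^2$ oracle inequality for the choice of one bandwidth per coordinate. We prove an $\mathbb L^p$ inequality with a stronger oracle, which uses full bandwidth matrices and may change the matrix with the size of the set where the error is measured. We apply it to densities that are regular along finitely many unknown directions. These may be oblique and more than $d$ in number, and each has its own smoothness and integrability indexes. The noise may have ordinary smooth and super smooth components along other directions. We find the minimax rate, which depends on the linear relations between the two systems of directions, and reach it adaptively without loss for all $p\in(1,\infty)$ outside a finite set. At the remaining values, the bounds match up to a logarithmic factor. The uniform norm is also treated.

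*MSC:* 62G07

*Keywords:* Adaptive estimation; Bandwidth matrix; Deconvolution; Directional regularity; Minimax rate; Oracle inequality

## 1. Introduction

In dimension one, the accuracy of density deconvolution is governed by the smoothness of the signal and the decay of the characteristic function of the noise, see Fan [6] and Butucea and Tsybakov [4]. In higher dimension both can vary with the direction. Comte and Lacour [5] treated this problem with the selection rule of Goldenshluger and Lepski [9]. Their Theorem 4 bounds the $\mathbb L^2$ error by the best compromise between bias and variance over a grid of diagonal bandwidths.

For ordinary smooth noise, this result was extended to $\mathbb L^p$ losses by Rebelles [19]. Lepski and Willer [14,15] then allowed the regularity in each coordinate to be measured in its own $\mathbb L^{r_i}$ norm. For bounded densities, their estimator is optimal in the sparse zone and loses logarithmic factors elsewhere. Scricciolo [20] recently considered the distribution function.

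In these works the signal and the noise share the same known axes. Yet the axes of the noise come from the instrument, and the signal has no reason to follow them. Unknown directions have been studied without deconvolution, by Goldenshluger and Lepski [8] in Gaussian white noise, and by Ammous, Dedecker and Duval [1] for densities in $\mathbb L^2$, with a logarithmic loss. In deconvolution the orientation changes the minimax rate itself.

Our main result is an oracle inequality. Let $\|g\|_{(s)}$ be the largest average of $|g|$ over a set of measure $s$. We build an estimator whose $\mathbb L^p$ risk is bounded, up to a constant and a small remainder, by

$$\Big(\int_0^n\min_K\big\{\|f-K\star f\|_{(s)}+U_s(K)\big\}^p\,ds\Big)^{1/p},$$

where $U_s(K)$ bounds the stochastic error of the estimator with kernel $K$. The minimum is inside the integral, and the kernels can have any orientation. Taking $p=2$, diagonal bandwidths and the minimum outside gives back the risk bound of [5] for integrable kernels, up to constants.

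From this inequality and a matching lower bound, we obtain the minimax rates for an arbitrary finite spanning system of unknown directions, under ordinary smooth, super smooth or mixed noise. Two effects appear. Each noise component is charged to the roughest signal direction needed to express it. Also, when there are more than $d$ directions, the least favourable densities need not be of the tail, dense or sparse type described in [10,14]. To our knowledge, these rates were not known for misaligned directions, even without adaptation.

Several ingredients are borrowed. The selection at fixed $s$ is that of [9]. Rademacher bounds on the stochastic error were used in deconvolution by Lounici and Nickl [16]. Bandwidths depending on the level of the error appear in the analyses of Kerkyacharian, Lepski and Picard [11] and of [10,15]. Lepski [12] obtained adaptation without loss for known axes in white noise. The way we combine the values of $s$ is modelled on the fundamental lemma of real interpolation (Bergh and Löfström [3]), and the lower bound follows the general scheme of [6,14].

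Section 2 sets out the model. Section 3 gives the rates and the lower bound. Section 4 contains the adaptive procedure and the upper bounds, and Section 5 says what remains open. Proofs are in the Appendix.

## 2. Model, estimators and assumptions

### 2.1. Model and notations

We observe

$$Y_k=X_k+\varepsilon_k\in\mathbb R^d,\qquad k=1,\dots,n,\quad n\ge3. \tag{1}$$

The $X_k$ are i.i.d. with density $f$, and are independent of the i.i.d. errors $\varepsilon_k$. We write $f_Y$ for the density of $Y_1$ and $g^*(t)=\int e^{i\langle t,z\rangle}g(z)\,dz$. The characteristic function $f_\varepsilon^*$ of the noise is known and has no zero. The noise need not have a density.

Let $|S|$ be the Lebesgue measure of $S$, and put

$$\|g\|_{(s)}=\sup_{|S|=s}\frac1s\int_S|g|\quad(s>0),\qquad \|g\|_{(0)}=\|g\|_\infty .$$

These norms are translation invariant and nonincreasing in $s$. For $s>0$ and $1\le r\le\infty$,

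$$\|K\star g\|_{(s)}\le\|K\|_1\|g\|_{(s)},\qquad \|g\|_{(s)}\le s^{-1/r}\|g\|_r,\qquad \big|\{|g|>\|g\|_{(s)}\}\big|\le s. \tag{2}$$

Hardy's inequality (see Bennett and Sharpley [2]) gives, for $1<p<\infty$,

$$\int_0^\infty\|g\|_{(s)}^p\,ds\le\Big(\frac p{p-1}\Big)^p\|g\|_p^p. \tag{3}$$

For a random variable $Z$, let $[Z]_m=(\mathbb E|Z|^m)^{1/m}$. We fix any $q\ge2$ and use the risk $\mathcal R_p(\hat f,f)=[\,\|\hat f-f\|_p]_q$. Matrix norms are operator norms. The constants in $\lesssim$ and $\approx$ may depend on $d,p,q$, the noise, the kernel $\mathsf K$ below and the parameters of the class, including its directions. They do not depend on $n$, $f$, $s$ or the bandwidth.

### 2.2. The kernel estimators

A kernel is a real function $K\in\mathbb L^1$ such that $L_K^*=K^*/f_\varepsilon^*$ satisfies $\Lambda_K:=\|L_K^*\|_1+\|L_K^*\|_2<\infty$. With $L_K$ the inverse Fourier transform of $L_K^*$, we set

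$$\hat f_K=\frac1n\sum_{k=1}^nL_K(\cdot-Y_k),\qquad f_K=\mathbb E\hat f_K=K\star f .$$

Note that $K\star\hat f_{K'}=K'\star\hat f_K$.

Each kernel receives a weight $m_K\ge q$. Let $\eta_k$ be independent Rademacher signs, independent of the data, and let $G_K=n^{-1}\sum_k\eta_kL_K(\cdot-Y_k)$. We define the observable quantity

$$\hat U_s(K)=11\big(\mathbb E_\eta\|G_K\|_{(s)}^{m_K}\big)^{1/m_K}+\frac{22\,m_K\|L_K\|_{(s)}}n, \tag{4}$$

where $\mathbb E_\eta$ integrates the signs only. The number $U_s(K)$ is defined in the same way with the full expectation.

### 2.3. Noise assumptions

Let $a_1,\dots,a_M$ be nonzero vectors, $M\ge1$. An index $j$ is ordinary smooth ($j\in OS$) if $\alpha_j=\rho_j=0$ and $\beta_j\ge0$. It is super smooth ($j\in SS$) if $\alpha_j,\rho_j>0$ and $\beta_j\in\mathbb R$. The upper bounds on the rates use the first assumption below, and the lower bounds use the second.

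$(H_\varepsilon)$ For all $t\in\mathbb R^d$,
$$|f_\varepsilon^*(t)|\gtrsim\prod_{j=1}^M(1+\langle a_j,t\rangle^2)^{-\beta_j/2}\exp(-\alpha_j|\langle a_j,t\rangle|^{\rho_j}).$$

$(H'_\varepsilon)$ For every $J\subset\{1,\dots,d\}$, possibly empty, the derivative $\partial_Jf_\varepsilon^*=(\prod_{l\in J}\partial/\partial t_l)f^*_\varepsilon$ exists and is continuous on $\{\min_j|\langle a_j,t\rangle|>1\}$. On this set,
$$|\partial_Jf_\varepsilon^*(t)|\lesssim\prod_{j=1}^M|\langle a_j,t\rangle|^{-\beta'_j}\exp(-\alpha_j|\langle a_j,t\rangle|^{\rho_j}),$$
where $\beta_j'=\beta_j$ for $j\in OS$ and $\beta'_j$ is any real number for $j\in SS$.

The setting of [5] corresponds to $M=d$ and $a_j=e_j$, the canonical basis. Both assumptions hold for any sum $\sum_j\varepsilon^{(j)}a_j$ of independent Laplace, gamma, Cauchy or Gaussian scalar variables. We speak of **Case A** if $SS$ is empty, and of **Case B** otherwise.

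### 2.4. Regularity assumptions

Let $u_1,\dots,u_N$ be unit vectors spanning $\mathbb R^d$. Let $b_i>0$, $r_i\in[1,\infty]$ and $R>0$, and let $k_i$ be the smallest integer larger than $b_i$. Write $\Delta_zg=g(\cdot+z)-g$. The class $\mathcal N=\mathcal N(u,b,r,R)$ consists of the densities such that

$$\|f\|_\infty\le R,\qquad\|\Delta^{k_i}_{\delta u_i}f\|_{r_i}\le R|\delta|^{b_i}\quad\text{for all }\delta\in\mathbb R,\ i=1,\dots,N.$$

None of $N,u,b,r,R$ is known. For $N=d$ and $u_i=e_i$ these are the bounded Nikol'skii classes of [10,15]. The Nikol'skii and Hölder conditions of [5] correspond to $r_i\equiv2$ and $r_i\equiv\infty$.

### 2.5. The collection of kernels

Fix a real Schwartz function $\mathsf K$ with $0\le\mathsf K^*\le1$, $\mathsf K^*(t)=1$ for $|t|\le1/2$ and $\mathsf K^*(t)=0$ for $|t|\ge1$. For an invertible matrix $B$, let

$$K_B(z)=|\det B|\,\mathsf K(Bz).$$

Thus $B^{-1}$ is the bandwidth matrix. The collection $\mathcal K_n$ contains the zero kernel, with weight $q$, and all $K_B$ for which $B$ has integer entries and $\|B\|\le n^2$. Their weights are

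$$m_{K_B}=2q\log\big(e\|B\|^{d^2+1}(1+\Lambda_{K_B})\big). \tag{5}$$

## 3. Rates of convergence

### 3.1. Bias and variance

We describe an error of height $e^{-x}$ on a set of measure $s=e^{-y}$ by the point $(x,y)$. Let $\mathcal B$ be the family of sets $I$ such that $(u_i)_{i\in I}$ is a basis, and put

$$\theta=\max_{I\in\mathcal B}\frac{\big(1-\sum_{i\in I}1/(b_ir_i)\big)_+}{\sum_{i\in I}1/b_i},\qquad \mathcal C=\{(x,y):x\ge\max(\theta y,-y)\}.$$

For $(x,y)\in\mathcal C$ and $a\ne0$, define

$$\lambda_i=\frac{x+y/r_i}{b_i}\ge0,\qquad\lambda(a)=\min\big\{\tau:a\in\operatorname{span}(u_i:\lambda_i\le\tau)\big\},\qquad\Phi=\min_{I\in\mathcal B}\sum_{i\in I}\lambda_i. \tag{6}$$

Here $e^{-\lambda_i}$ is the largest bandwidth that can be afforded along $u_i$. All constants below are uniform in $(x,y)$.

**Proposition 1.** *For each $(x,y)\in\mathcal C$ there is an invertible integer matrix $B=B(x,y)$ such that*
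$$\|B\|\lesssim|\det B|\approx e^\Phi,\qquad |Ba_j|\lesssim e^{\lambda(a_j)},\qquad \sup_{f\in\mathcal N}\|f-f_{K_B}\|_{(e^{-y})}\lesssim e^{-x}.$$
*The last bound also holds in the uniform norm if $\theta>0$ and $x=\theta y$. It holds in the $\mathbb L^p$ norm if $r_i\equiv p$ and $y=0$.*

**Proposition 2.** *Assume $\|f\|_\infty\le R$. For $K_B\in\mathcal K_n$, let $D=|\det B|$ and $w=n^{-1}D\sup_{|t|\le1}|f_\varepsilon^*(B^{\top}t)|^{-2}$. If $\ell\ge2$ and $\ell w\lesssim1$, then for all $s>0$, uniformly in $\ell$,*
$$U_s(K_B)\lesssim\frac{m_{K_B}}{\log(eD)}\,s^{-1/\ell}\sqrt{\ell w},\qquad U_0(K_B)\lesssim(1+sD)\,U_s(K_B).$$

### 3.2. The rates

Let $1<p\le\infty$, with $\theta>0$ if $p=\infty$. Define on $\mathcal C$

$$\Psi(x,y)=\begin{cases}2x+\min(y,0)+\Phi+2\sum_j\beta_j\lambda(a_j)&\text{in Case A,}\\[2pt] \max_{j\in SS}\rho_j\lambda(a_j)&\text{in Case B.}\end{cases} \tag{7}$$

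This function is continuous, positively homogeneous and piecewise linear, with finitely many pieces. Set

$$\frac1\nu=\max\big\{\Psi(x,y):(x,y)\in\mathcal C,\ x+y/p=1\big\}. \tag{8}$$

The maximum is taken over a compact segment. Let $\mathcal M$ be the set of values of $y$ where it is reached. The rate is

$$\psi_n=\begin{cases}n^{-\nu}&\text{in Case A, if }\mathcal M\subset(-\infty,0],\\ (\log n/n)^{\nu}&\text{in Case A otherwise,}\\ (\log n)^{-\nu}&\text{in Case B.}\end{cases} \tag{9}$$

We call $p$ *critical* if $|\mathcal M|>0$. One linear piece of $\Psi$ is then proportional to $x+y/p$, so only finitely many $p$ are critical.

#### 3.2.1. Homogeneous cases

Suppose that $r_i\equiv p$. Let $b(a)$ be the largest $b$ such that $a\in\operatorname{span}(u_i:b_i\ge b)$. It is the regularity of the class along $a$. Put

$$\Gamma=\min_{I\in\mathcal B}\sum_{i\in I}\frac1{b_i}+\sum_{j=1}^M\frac{2\beta_j}{b(a_j)}. \tag{10}$$

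In Case A, $\psi_n=n^{-1/(2+\Gamma)}$ for $2\le p<\infty$, and $\psi_n=(\log n/n)^{1/(2+\Gamma)}$ for $p=\infty$. In Case B, $\nu=\min_{j\in SS}b(a_j)/\rho_j$. When both systems of directions are the canonical basis, $\Gamma=\sum_i(2\beta_i+1)/b_i$, as in [5].

**Example 1.** Take $d=N=p=2$, $b=(1,4)$ and independent Laplace errors on the two coordinates. Then $\psi_n^2=n^{-8/33}$ if $u_2$ lies on a coordinate axis, and $\psi_n^2=n^{-8/45}$ otherwise. In the second situation $b(e_1)=b(e_2)=1$, so the bound of [5], which uses the regularity along the axes, is only $n^{-8/48}$.

#### 3.2.2. Inhomogeneous cases

Consider Case A with $N=d$. If both systems are the canonical basis, the maximum in (8) is reached at the left end of the segment, at $y=0$, or at the right end. These give the tail, dense and sparse exponents of [14]. For a general basis, $\lambda(a_j)$ is the largest $\lambda_i$ among the $u_i$ that occur in the expansion of $a_j$. So $\nu$ is the smallest of the aligned exponents obtained by assigning each $\beta_j$ to one of these $u_i$.

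When $N>d$, the best basis depends on $(x,y)$ and other regimes arise.

**Example 2.** Keep the noise of Example 1 and $p=2$. Take three directions such that $u_1,u_2,u_3,e_1,e_2$ are pairwise nonparallel, with $(b_i,r_i)=(4,2),(1,\infty),(2,1)$. Then $\theta=7/10$ and the segment is $-2\le y\le5/6$. On it,
$$(\lambda_1,\lambda_2,\lambda_3)=\Big(\frac14,\ 1-\frac y2,\ \frac12+\frac y4\Big),\qquad\Psi=2-y_++\lambda_{(1)}+9\lambda_{(2)},$$
where $\lambda_{(1)}\le\lambda_{(2)}$ are the two smallest values. The maximum is reached only at $y=2/3$, which is neither $0$ nor an endpoint, and $\psi_n=(\log n/n)^{12/91}$. Dropping any one direction lowers the exponent to $1/8$ or less.

### 3.3. Lower bounds

**Theorem 1.** *Assume $(H'_\varepsilon)$. Let $1<p\le\infty$, with $\theta>0$ if $p=\infty$. For $n$ large enough,*
$$\inf_{\hat f}\sup_{f\in\mathcal N}\mathbb E\|\hat f-f\|_p\gtrsim\psi_n,$$
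*where the infimum is over all estimators, including those which know the class.*

## 4. Adaptive estimation

In Sections 4.1 and 4.2, $\mathcal K$ is any finite collection of weighted kernels. Neither $(H_\varepsilon)$ nor any regularity of $f$ is assumed. We set

$$\kappa=\max_{K\in\mathcal K}\|K\|_1,\qquad\Sigma=\sum_{K\in\mathcal K}\Lambda_Ke^{-m_K/(2q)},\qquad\mathcal O(s)=\min_{K\in\mathcal K}\big\{\|f-f_K\|_{(s)}+U_s(K)\big\}. \tag{11}$$

For $\mathcal K=\mathcal K_n$, we have $\kappa=\|\mathsf K\|_1$, and (5) gives $\Sigma\le\sum_B\|B\|^{-d^2-1}\lesssim1$.

### 4.1. Selection for one value of $s$

For $s\ge0$, define

$$A_s(K)=\max_{K'\in\mathcal K}\big[\|\hat f_{K'}-K\star\hat f_{K'}\|_{(s)}-(1+\kappa)\hat U_s(K')\big]_+ .$$

Let $\hat K_s$ minimize $A_s(K)+(1+\kappa)\hat U_s(K)$ over $\mathcal K$, with ties broken in a fixed order. Put $\hat f^{(s)}=\hat f_{\hat K_s}$.

**Theorem 2.** *For every density $f$ and every $s\ge0$,*
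$$\big[\|\hat f^{(s)}-f\|_{(s)}\big]_q\le(2\kappa+3)\Big\{\mathcal O(s)+\frac{C_q\Sigma}{\sqrt{n(1+s)}}\Big\},$$
*where $C_q$ depends only on $q$.*

### 4.2. The global adaptive estimator

For $l\in\mathbb Z$, let $F_l=\hat f^{(2^l)}$ if $2^l\le n$, and $F_l=0$ otherwise. We soft-threshold the successive differences and add them:

$$\check f=\sum_{l\in\mathbb Z}\operatorname{sign}(d_l)\big(|d_l|-\|d_l\|_{(2^l)}\big)_+,\qquad d_l=F_{l-1}-F_l. \tag{12}$$

By (2), the term of index $l$ vanishes outside a set of measure $2^l$. It is zero for large $l$. The sum therefore has finitely many nonzero terms at almost every point.

**Theorem 3.** *For every density $f$ and every $p\in(1,q]$,*
$$\mathcal R_p(\check f,f)\le C\Big(\int_0^n\min_{K\in\mathcal K}\big\{\|f-f_K\|_{(s)}+U_s(K)\big\}^p\,ds\Big)^{1/p}+C\big(\Sigma\,\delta_n+n^{-(1-1/p)}\big). \tag{13}$$
*Here $C$ depends only on $p,q,\kappa$, and $\delta_n$ equals $n^{-(1-1/p)}$ if $p<2$, $(\log n/n)^{1/2}$ if $p=2$, and $n^{-1/2}$ if $p>2$.*

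The same estimator serves for all $p\in(1,q]$. To compare with [5], put
$$V(K)=\frac{\|L_K\|_2^2}n,\qquad W(K)=\frac1n\min\big(\|L_K\|_2^2,\ \|f_Y\|_\infty\|L_K^*\|_\infty^2\big).$$

**Corollary 1.** *Suppose that $\operatorname{Card}\mathcal K\le n^c$ and $\max_K\Lambda_K\le n^c$ for some $c>0$. Take $m_K=2q(2c+1)\log n$. Then, with $C$ depending only on $c,q,\kappa$,*
$$\mathbb E\|\check f-f\|_2^2\le C\min_{K\in\mathcal K}\big\{\|f-f_K\|_2^2+V(K)+W(K)\log^2n\big\}+\frac Cn .$$

When $f_Y$ is bounded, condition (20) of [5] makes $V+W\log^2n$ at most a constant times the penalty used there. Corollary 1 thus contains their risk bound (22), up to constants, for the kernels allowed here. Its proof uses a single $K$ for all $s$ in (13).

### 4.3. Adaptive rates

**Theorem 4.** *Assume $(H_\varepsilon)$ and take $\mathcal K=\mathcal K_n$. For every class $\mathcal N(u,b,r,R)$ and $n$ large enough, the following hold.*

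1. *If $p\in(1,q]$ is not critical, or if $r_i\equiv p\in(1,q]$, then $\sup_{f\in\mathcal N}\mathcal R_p(\check f,f)\lesssim\psi_n$.*
2. *For every $p\in(1,q]$, $\sup_{f\in\mathcal N}\mathcal R_p(\check f,f)\lesssim\psi_n\log^{1/p}(1/\psi_n)$.*
3. *If $p=\infty$ and $\theta>0$, then $\sup_{f\in\mathcal N}\mathcal R_\infty(\hat f^{(0)},f)\lesssim\psi_n$.*

Under both noise assumptions, Theorems 1 and 4 show that $\psi_n$ is the minimax rate in situations 1 and 3. Not knowing the directions, their number or their indexes then costs only a constant factor. For Hölder classes, statement 3 extends the pointwise rate (17) of [5] to unknown directions and to the uniform norm.

## 5. Concluding remarks

At a critical $p$, outside the case $r_i\equiv p$, our bounds differ by the factor $\log^{1/p}(1/\psi_n)$, and we do not determine the exact order. The selection in the norms $\|\cdot\|_{(s)}$ requires integrable kernels. It therefore does not cover the sinc kernel, which is used in [5] for super smooth signals. Lastly, the cardinality of $\mathcal K_n$ is polynomial in $n$ but large, and we have not addressed implementation.

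## Appendix: Proofs

We use two published inequalities and two elementary lemmas.

**Lemma 1 (Talagrand [21], Theorem 3.1.1).** *Let $P$ be a product probability on $(\mathbb R^d)^n$ and $F$ a closed set with $P(F)>0$. Let $\delta_F(z)$ be the minimum, over $z',z''\in F$, of the number of $k$ such that $z_k\notin\{z'_k,z''_k\}$. Then $\int2^{\delta_F}dP\le P(F)^{-2}$.*

**Lemma 2 (Giné, Latała and Zinn [7], Proposition 3.1).** *Let $Z_k$ be independent, and let $\mathcal G$ be a countable class of real functions with $\mathbb Eg(Z_k)=0$. Put $S=\sup_g|\sum_kg(Z_k)|$ and $\sigma^2=\sup_g\sum_k\mathbb Eg^2(Z_k)$. For $m\ge2$ and a numerical constant $C$,*
$$[S]_m\le C\big(\mathbb ES+\sqrt m\,\sigma+m\,[\max_k\sup_g|g(Z_k)|]_m\big).$$

**Lemma 3.** *For $(x,y)\in\mathcal C$ there is $I\in\mathcal B$, constant along rays, such that the matrix $H$ with columns $e^{-\lambda_i}u_i$, $i\in I$, satisfies*
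$$\|H\|\lesssim1,\qquad\|H^{-1}\|\lesssim|\det H^{-1}|\approx e^\Phi,\qquad|H^{-1}a_j|\approx e^{\lambda(a_j)},\qquad|H^{-1}u_i|\lesssim e^{\lambda_i}$$
*for all $j\le M$ and $i\le N$. Moreover $\Phi\ge y$, with equality if $\theta>0$ and $x=\theta y$.*

*Proof.* We use the greedy algorithm for matroids (see Oxley [18]). Run through the $u_i$ in increasing order of $\lambda_i$, breaking ties by index, and keep each vector that is not in the span of the previous ones. For every $\tau$, the kept vectors with $\lambda_i\le\tau$ form a basis of $\operatorname{span}(u_i:\lambda_i\le\tau)$. No element of $\mathcal B$ has more indexes with $\lambda_i\le\tau$, so the resulting $I$ achieves the minimum $\Phi$.

If $a=\sum_{i\in I}c_iu_i$, it also follows that $\lambda(a)=\max\{\lambda_i:c_i\ne0\}$, while $H^{-1}a=(c_ie^{\lambda_i})_{i\in I}$. Since $\lambda(u_i)\le\lambda_i$ and there are finitely many bases and vectors, the displayed bounds hold.

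The inequality $\Phi\ge y$ is clear for $y\le0$. For $y>0$ and any $I'\in\mathcal B$, the definition of $\theta$ gives
$$\sum_{I'}\lambda_i\ge y\sum_{I'}\Big(\frac\theta{b_i}+\frac1{b_ir_i}\Big)\ge y.$$
Both inequalities are equalities if $x=\theta y$ and $I'$ achieves $\theta>0$. $\square$

**Lemma 4.** *If $g=K_B\star g$, then $\|g\|_\infty\lesssim(1+s|\det B|)\|g\|_{(s)}$.*

*Proof.* Split the convolution integral according to the set $\{|g|>\|g\|_{(s)}\}$, whose measure is at most $s$. This gives $\|g\|_\infty\le(\|K_B\|_1+s\|K_B\|_\infty)\|g\|_{(s)}$. $\square$

### A.1. Proof of Proposition 1

Take $I$ and $H$ from Lemma 3. Let $B$ be obtained by rounding the entries of $C_0H^{-1}$ to integers. Then $\|BH-C_0\mathrm{Id}\|\le d\|H\|$. For a large constant $C_0\ge4\sqrt d$, the singular values of $BH$ lie in $[C_0/2,2C_0]$. The bounds on $B$ follow from Lemma 3.

Let $E=\{t:|\langle u_i,t\rangle|\le e^{\lambda_i},\ i\in I\}$. For $t\in E$,
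$$|B^{-\top}t|=|(BH)^{-\top}H^\top t|\le2\sqrt d/C_0\le1/2 .$$
Hence $K_B^*=1$ on $E$.

Let $\chi$ be a real Schwartz function on $\mathbb R$ with integral one and $\chi^*$ supported in $[-1,1]$. Define
$$P_ig=g-(-1)^{k_i}\int\Delta^{k_i}_{\delta e^{-\lambda_i}u_i}g\ \chi(\delta)\,d\delta,\qquad P=\prod_{i\in I}P_i .$$
Expanding the difference shows that $P_i$ is the convolution with a measure of total variation at most $2^{k_i}\|\chi\|_1$, whose Fourier transform vanishes for $|\langle u_i,t\rangle|>e^{\lambda_i}$. So $(Pf)^*$ is supported in $E$, and
$$f-f_{K_B}=(f-Pf)-K_B\star(f-Pf).$$
It is thus enough to bound $f-Pf$. The definition of $\mathcal N$ gives $\|f-P_if\|_{r_i}\lesssim e^{-b_i\lambda_i}$. Telescoping the product and using (2),
$$\|f-Pf\|_{(e^{-y})}\lesssim\sum_{i\in I}\|f-P_if\|_{(e^{-y})}\lesssim\sum_{i\in I}e^{y/r_i-b_i\lambda_i}=d\,e^{-x}.$$
The same computation applies to the $\mathbb L^p$ norm when $r_i\equiv p$ and $y=0$.

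Now let $\theta>0$, and write $P^y$ for the operator attached to $(\theta y,y)$. The function $P^{y+1}f-P^yf$ has its spectrum in the box $E$ attached to $(\theta(y+1),y+1)$. The corresponding matrix has determinant of order $e^y$, by Lemma 3. Lemma 4 gives
$$\|P^{y+1}f-P^yf\|_\infty\lesssim\|P^{y+1}f-P^yf\|_{(e^{-y})}\lesssim e^{-\theta y}.$$
Since $P^yf\to f$ in $\mathbb L^1$ as $y\to\infty$, summing over $y,y+1,\dots$ yields $\|f-P^yf\|_\infty\lesssim e^{-\theta y}$. $\square$

### A.2. Proof of Proposition 2

First let $K$ be any kernel, and write $L,G,m$ for $L_K,G_K,m_K$. On $\mathbb L^2$, the norm $\|g\|_{(s)}$ is the supremum of $|\langle\phi,g\rangle|$ over a countable family of functions with $|\phi|=\mathbb 1_S/s$ and $|S|=s$. Lemma 2 gives

$$U_s(K)\lesssim\mathbb E\|G\|_{(s)}+\sqrt m\,\sigma_s+\frac{m\|L\|_{(s)}}n,\qquad\sigma_s^2=\frac1n\sup_\phi\mathbb E\langle\phi,L(\cdot-Y_1)\rangle^2. \tag{14}$$

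As $\|\phi\|_1=1$ and $\|\phi\|_2^2=1/s$, the Hölder and Young inequalities and Plancherel's formula give

$$n\sigma_s^2\le\min\Big\{\|L\|_\infty^2,\ \frac{\|L\|_2^2}s,\ \|f_Y\|_\infty\|L\|_2^2,\ \frac{\|f_Y\|_\infty\|L^*\|_\infty^2}s\Big\}. \tag{15}$$

Now take $K=K_B$. We have $\|f_Y\|_\infty\le R$ and, since $|f_\varepsilon^*|\le1$,
$$\|L^*\|_\infty^2\le nw/D,\qquad\|L\|_2^2\lesssim nw,\qquad\|L\|_\infty\lesssim nw,\qquad 1\le D\le nw .$$
Put $\varrho=\min(1,(sD)^{-1/2})\le(sD)^{-1/\ell}$. By (15) and (2), $\sigma_s\lesssim\varrho\sqrt w$ and $\|L\|_{(s)}/n\lesssim\varrho w$. Moreover $m\ge\log(eD)$ and $D^{-1/\ell}\log(eD)\le\ell$. The last two terms of (14) are therefore at most a constant times
$$\frac m{\log(eD)}\,s^{-1/\ell}\big(\sqrt{\ell w}+\ell w\big).$$

For the first term, $\mathbb E\|G\|_{(s)}\le s^{-1/\ell}(\int\mathbb E|G(z)|^\ell dz)^{1/\ell}$. The function $z\mapsto\mathbb EG(z)^2$ has integral and supremum $\lesssim w$. Also $n^{1-\ell}\|L\|_\ell^\ell\le(Cw)^{\ell-1}$. Apply Lemma 2 to the scalar $G(z)$, bound the $\ell$-th power of the maximum by a sum, and integrate in $z$. We get
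$$\Big(\int\mathbb E|G(z)|^\ell dz\Big)^{1/\ell}\lesssim\sqrt{\ell w}+\ell w^{1-1/\ell}=\sqrt{\ell w}\,\big(1+(\ell w)^{1/2-1/\ell}\ell^{1/\ell}\big).$$
Since $\ell w\lesssim1$, the first bound follows. The second is Lemma 4 applied to $G$ and $L$, with the matrix $2B$. $\square$

### A.3. Proof of Theorem 1

Take a maximizer in (8), with $y>0$ if possible. Multiply it by $\log(1/\psi_n)$, to get $(x,y)\in\mathcal C$ such that
$$e^{-x-y/p}=\psi_n,\qquad e^{-\Psi(x,y)}=\psi_n^{1/\nu}.$$
Let $H$ be given by Lemma 3. Put $s=e^{-y}$ and $D=|\det H^{-1}|$. Then $sD\gtrsim1$. We shall choose three constants in turn: $A$ large, $T_0$ large and $c$ small.

*The perturbation.* Let $\phi$ be a tensor product of Meyer scaling functions [17]. It is a real Schwartz function with orthonormal integer translates, and $\phi^*$ is supported in a ball $\{|t|\le R_0\}$. A union of $M$ slabs of fixed width cannot cover a large ball. So there is $t_0$, of norm bounded in terms of $A,R_0,M,d$, such that
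$$|\langle H^{-1}a_j,t_0\rangle|\ge(A+R_0)|H^{-1}a_j|\quad\text{for all }j.$$
Let $\varphi(z)=\sqrt2\,\phi(z)\cos\langle t_0,z\rangle$. Its spectrum lies in two disjoint balls avoiding the origin. Hence $\int\varphi=0$, and its integer translates are orthonormal. Its Schwartz seminorms are bounded uniformly in $n$.

Put $\varphi_\mu(z)=\varphi(H^{-1}z-\mu)$ for $\mu\in\mathbb Z^d$. On the support of $\varphi_\mu^*$,

$$A|H^{-1}a_j|\le|\langle a_j,t\rangle|\lesssim|H^{-1}a_j|. \tag{16}$$

*The hypotheses.* Let $T=T_0\max(1,s)^{1/d}$ and $f_0(z)=\prod_l[\pi T(1+z_l^2/T^2)]^{-1}$. By scaling, $f_0\in\mathcal N(u,b,r,R/2)$ if $T_0$ is large. For $z_0\in[-T,T]^d$ and $z\in\mathbb R^d$,

$$\min\big\{f_0(z_0+z),\ \mathbb Ef_0(z_0+z-\varepsilon_1)\big\}\gtrsim T^{-d}\prod_l(1+z_l^2)^{-1}. \tag{17}$$

This follows from $1+(z_{0,l}+z_l-v)^2/T^2\le4(1+z_l^2)(1+v^2)$, valid for all real $v$.

The cells of the lattice $H\mathbb Z^d$ have bounded diameter and volume $1/D$. For large $T_0$, at least $T^dD$ indexes $\mu$ therefore satisfy $H\mu\in[-T,T]^d$. Increasing $T_0$ if needed, we can form from them $Q=\lceil sD\rceil\approx sD$ disjoint blocks, each with $N_0=\lceil16\max(1,1/s)\rceil$ elements. For a choice $\omega=(\omega_1,\dots,\omega_Q)$ of one index per block, set
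$$f_\omega=f_0+ce^{-x}g_\omega,\qquad g_\omega=\sum_{k=1}^Q\varphi_{\omega_k}.$$

*Membership of the class.* The decay of $\varphi$, the bound $\|H\|\lesssim1$ and (17) give
$$|g_\omega(z)|\lesssim\max_k(1+|z-H\omega_k|)^{-2d}\lesssim T^df_0(z).$$
On $\mathcal C$ we have $e^{-x}T^d\le T_0^d$. For small $c$, $f_\omega$ is thus a density lying between $f_0/2$ and $2f_0$.

Interpolating between $r=1$ and $r=\infty$ gives $\|g_\omega\|_r\lesssim s^{1/r}$. In the same way, Lemma 3 gives $\|\partial_{u_i}^{k_i}g_\omega\|_r\lesssim e^{k_i\lambda_i}s^{1/r}$. Hence, for every $i\le N$,
$$e^{-x}\|\Delta^{k_i}_{\delta u_i}g_\omega\|_{r_i}\lesssim e^{-b_i\lambda_i}\min(1,e^{\lambda_i}|\delta|)^{k_i}\le|\delta|^{b_i}.$$
So $f_\omega\in\mathcal N$ for small $c$.

*Divergences.* Let $h(z)=\mathbb E\varphi_0(z-\varepsilon_1)$, so that $h^*(t)=D^{-1}\varphi^*(H^\top t)f_\varepsilon^*(t)$. Let $\Omega$ be the largest value of the $|\partial_Jf_\varepsilon^*|$ on the support of $\varphi_0^*$. The formulas of Plancherel and Leibniz, with $\|H\|\lesssim1$, give
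$$\int h(z)^2\prod_l(1+z_l^2)\,dz=(2\pi)^{-d}\sum_J\|\partial_Jh^*\|_2^2\lesssim\Omega^2/D .$$
Suppose that $\omega$ and $\omega'$ differ in one block. The Kullback divergence between the laws of the samples is at most $n$ times the $\chi^2$ divergence for one observation. By (17) and $f_{\omega'}\ge f_0/2$, it satisfies
$$\mathrm{KL}\lesssim c^2ne^{-2x}\max(1,s)\,\Omega^2/D .$$

In Case A, (16), $(H'_\varepsilon)$ and Lemma 3 give $\mathrm{KL}\lesssim c^2ne^{-\Psi(x,y)}$. This bound equals $c^2$ if $y\le0$. If $y>0$, it equals $c^2\log n$, and then $\log N_0\ge y\gtrsim\log n$.

In Case B, $\Psi(x,y)=\log\log n$, so $|H^{-1}a_j|^{\rho_j}\approx\log n$ for some $j\in SS$. For $A$ large, the corresponding exponential factor in $\Omega$ is at most $1/n$. All the other factors are at most powers of $\log n$, and thus $\mathrm{KL}\to0$.

In both cases, $\mathrm{KL}\le\frac14\log N_0$ for small $c$ and large $n$.

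*Rate.* Given an estimator $\hat f$, let $\hat\omega_k$ maximize $\langle\hat f-f_0,\varphi_\mu\rangle$ over the $k$-th block. If $\hat\omega_k\ne\omega_k$, orthogonality shows that $D|\langle\hat f-f_\omega,\varphi_\mu\rangle|\ge ce^{-x}/2$ for some $\mu$ in this block. By interpolation,
$$\big\|(D\langle g,\varphi_\mu\rangle)_\mu\big\|_{\ell^p}\lesssim D^{1/p}\|g\|_p .$$
If $Z\in[0,1]$ is the proportion of wrong blocks, it follows that
$$\|\hat f-f_\omega\|_p\gtrsim e^{-x}(Q/D)^{1/p}Z\gtrsim\psi_nZ .$$

Draw $\omega$ uniformly, and apply Fano's inequality to each block, conditionally on the others. The probability that this block is wrong is at least $1-(\frac14\log N_0+\log2)/\log N_0\ge1/2$. Thus $\mathbb EZ\ge1/2$, which ends the proof. $\square$

### A.4. Proof of Theorem 2

In this proof, $\|\cdot\|$ stands for $\|\cdot\|_{(s)}$ and $\xi_K=\hat f_K-f_K$. We first show that

$$\mathbb P\big(\|\xi_K\|>\hat U_s(K)\big)\le2e^{-m_K}. \tag{18}$$

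The use of Lemma 1 for conditional Rademacher averages is classical, see Ledoux and Talagrand [13], Chapter 6. Write $m=m_K$, $v=\|L_K\|/n$ and $S=(\mathbb E_\eta\|G_K\|^m)^{1/m}$, a continuous function of the sample. By Jensen's inequality, deleting terms from a Rademacher sum does not increase its moments.

Let $F=\{S\le\tau\}$. Split the indexes into those where the sample agrees with $z'\in F$, the remaining ones where it agrees with $z''\in F$, and the others. This gives $S\le2\tau+v\delta_F$. Suppose that $\mathbb P(F)\ge e^{-m}$. Lemma 1 and the inequality $\delta^m\le(m/(e\log2))^m2^\delta$ give $[\delta_F]_m\le em/\log2\le4m$. Hence $[S]_m\le2\tau+4mv$. By contraposition,
$$\mathbb P\big(2S+4mv<[S]_m\big)\le e^{-m}.$$
By symmetrization, $[\|\xi_K\|]_m\le2[S]_m$, so $\mathbb P(\|\xi_K\|>2e[S]_m)\le e^{-m}$. As $4e<11$, this proves (18).

Next, $\xi_K^*$ is $L_K^*$ times the centred empirical characteristic function. At each frequency, the latter has $[\,\cdot\,]_{2q}$ norm at most $C_q/\sqrt n$, by Hoeffding's inequality. Minkowski's inequality then bounds $[\|\xi_K\|_\infty]_{2q}$ and $[\|\xi_K\|_2]_{2q}$ by $C_q\Lambda_K/\sqrt n$. Let $\zeta=\max_K(\|\xi_K\|-\hat U_s(K))_+$. By (2), (18) and the Cauchy–Schwarz inequality, with a larger $C_q$,
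$$[\zeta]_q\le\sum_K[\|\xi_K\|]_{2q}\,(2e^{-m_K})^{1/(2q)}\le\frac{C_q\Sigma}{\sqrt{n(1+s)}} .$$

Fix $K\in\mathcal K$. The identity
$$\hat f_{K'}-K\star\hat f_{K'}=\xi_{K'}-K\star\xi_{K'}+K'\star(f-f_K)$$
gives $A_s(K)\le\kappa\|f-f_K\|+(1+\kappa)\zeta$. Since $K\star\hat f_{\hat K_s}=\hat K_s\star\hat f_K$,
$$\|\hat f^{(s)}-\hat f_K\|\le A_s(K)+A_s(\hat K_s)+(1+\kappa)\big(\hat U_s(\hat K_s)+\hat U_s(K)\big)\le2A_s(K)+2(1+\kappa)\hat U_s(K).$$
Also $\|\hat f_K-f\|\le\|f-f_K\|+\hat U_s(K)+\zeta$. Therefore
$$\|\hat f^{(s)}-f\|\le(2\kappa+3)\big(\|f-f_K\|+\hat U_s(K)+\zeta\big).$$
Finally $[\hat U_s(K)]_q\le U_s(K)$, because $q\le m_K$. Taking moments and minimizing over $K$ gives the result. $\square$

### A.5. Proof of Theorem 3

Put $\epsilon_l=\|F_l-f\|_{(2^l)}$. By monotonicity of the norms, $\|d_l\|_{(2^l)}\le\epsilon_{l-1}+\epsilon_l$.

Fix $l$. The terms of (12) with index $i\le l$ all vanish outside a set of measure $2^{l+1}$. Each term with $i>l$ differs from $d_i$ by at most $\|d_i\|_{(2^i)}$, and $\sum_{i>l}d_i=F_l$. By (2), $|F_l-f|\le\epsilon_l$ outside a set of measure $2^l$. So, outside a set of measure $3\cdot2^l$,
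$$|\check f-f|\le\epsilon_l+\sum_{i>l}(\epsilon_{i-1}+\epsilon_i)=2\sum_{i\ge l}\epsilon_i .$$
The right-hand side thus bounds the decreasing rearrangement of $|\check f-f|$ on $[3\cdot2^l,3\cdot2^{l+1}]$. By Minkowski's inequality and $\sum_{j\ge0}2^{-j/p}\le2p$,
$$\|\check f-f\|_p\le6\Big(\sum_l2^l\Big(\sum_{j\ge0}\epsilon_{l+j}\Big)^p\Big)^{1/p}\le12p\Big(\sum_l2^l\epsilon_l^p\Big)^{1/p}.$$
As $q\ge p$, another application of Minkowski's inequality gives
$$\mathcal R_p(\check f,f)\le12p\Big(\sum_l2^l[\epsilon_l]_q^p\Big)^{1/p}.$$

For $2^l>n$, we have $\epsilon_l=\|f\|_{(2^l)}\le2^{-l}$. These indexes give the term $n^{-(1-1/p)}$. For $2^l\le n$, we use Theorem 2. Since $\mathcal O$ is nonincreasing,
$$\sum_{2^l\le n}2^l\mathcal O(2^l)^p\le2\int_0^n\mathcal O(s)^pds,\qquad\text{and}\qquad\sum_{2^l\le n}\frac{2^l}{(n(1+2^l))^{p/2}}\le C_p\delta_n^p .$$
This is (13). $\square$

### A.6. Proof of Corollary 1

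Let $K$ be any kernel with $\Lambda_K\le n^c$ and $m_K\lesssim\log n$. We square (14) and integrate. By (3), the first and third terms contribute at most $4V(K)$ and $4m_K^2V(K)/n\lesssim V(K)$. By (15), $\sigma_s^2\le\min(n^{2c-1},W(K)/s)$. Splitting the integral at $s=n^{-2c-1}$, we obtain

$$\int_0^nU_s(K)^2ds\lesssim V(K)+W(K)\log^2n+\frac1n . \tag{19}$$

The weights of the corollary give $\Sigma\le1/n$. It remains to use the same $K$ for all $s$ in (13), and to apply (3) to the bias. $\square$

### A.7. Proof of Theorem 4

In Case A, evaluating $\Psi$ at $(1,0)$ and $(1,-1)$ shows that $\nu<1/2$ and $\nu\le1-1/p$. The remainders in Theorems 2 and 3 are thus $O(\psi_n)$. This is also true in Case B, so we only have to bound $\mathcal O$.

Put $\gamma_n=\log(1/\psi_n)$, and
$$T(y)=\log\frac n{2+y_+}\ \text{ in Case A},\qquad T(y)=\log\log n-C_1\ \text{ in Case B},$$
where the constant $C_1$ is chosen below.

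*Step 1. Balancing bias and variance.* Let $(x,y)\in\mathcal C$ satisfy $|y|\lesssim\gamma_n$ and $\Psi(x,y)=T(y)$. Let $B=B(x,y)$ and $s=e^{-y}$. We claim that $K_B\in\mathcal K_n$ for large $n$, and that

$$\|f-f_{K_B}\|_{(s)}+U_s(K_B)\lesssim e^{-x}. \tag{20}$$

The bias is bounded by Proposition 1.

In Case A, $\Phi\le\Psi\le\log n$, so $\|B\|\lesssim n$. By $(H_\varepsilon)$, $\|B\|$ and $\Lambda_{K_B}$ are at most a constant times a power of $D$. Hence $m_{K_B}\lesssim\log(eD)$. Take $\ell=2+y_+$. Then
$$\ell w\lesssim\frac\ell n\exp\Big(\Phi+2\sum_j\beta_j\lambda(a_j)\Big)=e^{-2x-\min(y,0)}\le1,\qquad s^{-1/\ell}\le e^{1+\min(y,0)/2}.$$
Proposition 2 gives (20).

In Case B, $\Psi\gtrsim x-|y|$, so $x\lesssim\log\log n$. Thus $e^x$, $D$ and $\|B\|$ are at most powers of $\log n$. For $j\in SS$, we have $|Ba_j|^{\rho_j}\lesssim e^{-C_1}\log n$. For $C_1$ large, $(H_\varepsilon)$ gives $w\le n^{-2/3}$ and $m_{K_B}\lesssim\log n$. Proposition 2 with $\ell=2$ then yields, for large $n$,

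$$U_{s'}(K_B)\le n^{-1/4}\quad\text{whenever }|\log s'|\lesssim\gamma_n . \tag{21}$$

This implies (20).

*Step 2. Size of the contributions.* We show that, if $(x,y)\in\mathcal C$, $|y|\lesssim\gamma_n$ and $\Psi(x,y)\ge T(y)$, then

$$e^{-x-y/p}\lesssim\psi_n\exp\big(-c'\operatorname{dist}(y,\gamma_n\mathcal M)\big) \tag{22}$$

for some $c'>0$. On the segment in (8), $1-\nu\Psi$ is a nonnegative piecewise affine function of $y$, with zero set $\mathcal M$. It is therefore at least $2c\operatorname{dist}(y,\mathcal M)$ for some $c>0$. With $\gamma=x+y/p$, homogeneity gives
$$\gamma\ge\nu T(y)+2c\operatorname{dist}(y,\gamma\mathcal M).$$

In the last two cases of (9), $\nu T(y)\ge\gamma_n-C$. In the first,
$$\nu T(y)=\gamma_n-\nu\log(2+y_+)\ge\gamma_n-cy_+-C,$$
and $y_+\le\operatorname{dist}(y,\gamma\mathcal M)$. So in all cases
$$\gamma-\gamma_n+C\ge c\operatorname{dist}(y,\gamma\mathcal M)\ge0.$$
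As $\mathcal M$ is bounded, $\operatorname{dist}(y,\gamma_n\mathcal M)\le\operatorname{dist}(y,\gamma\mathcal M)+C'|\gamma-\gamma_n|$. These two inequalities prove (22).

*Step 3. Small sets and the uniform norm.* If $\theta=0$, put $y^*=+\infty$. If $\theta>0$, let $y^*$ be the positive solution of $y\Psi(\theta,1)=T(y)$. It is unique because $T$ is nonincreasing, and $y^*\lesssim\gamma_n$.

At the point $(\theta y^*,y^*)$, Lemma 3 and Proposition 1 give $sD\approx1$. The uniform norm statements of Propositions 1 and 2, together with (20), show that $\mathcal O(0)\lesssim e^{-\theta y^*}$. For $p=\infty$, (22) and Theorem 2 now give statement 3. For $p<\infty$, (22) gives
$$\int_0^{e^{-y^*}}\mathcal O(s)^pds\lesssim e^{-p\theta y^*-y^*}\lesssim\psi_n^p .$$

*Step 4. Integration.* Let $p<\infty$. The zero kernel gives $\mathcal O(s)\le\min(R,1/s)$. For a large constant $C_2$, the range $|\log s|>C_2\gamma_n$ therefore contributes $O(\psi_n^p)$ to $\int\mathcal O^p$.

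Let $|y|\le C_2\gamma_n$ and $y\le y^*$. Let $x(y)$ be the smallest $x\ge\max(\theta y,-y)$ such that $\Psi(x,y)\ge T(y)$. If equality holds, (20) gives $\mathcal O(e^{-y})\lesssim e^{-x(y)}$. Otherwise $(x(y),y)$ lies on the boundary of $\mathcal C$. The definition of $y^*$ then forces $y\le0$ or $\theta=0$. Thus $x(y)=(-y)_+$, and the zero kernel gives the same bound.

The set $\mathcal M$ is a finite union of points and intervals. By (22),
$$\int_0^n\mathcal O(s)^pds\lesssim\psi_n^p\Big(1+\int_{\mathbb R}e^{-pc'\operatorname{dist}(y,\gamma_n\mathcal M)}dy\Big)\lesssim\psi_n^p\big(1+\gamma_n|\mathcal M|\big).$$
With Theorem 3, this proves statement 2, and statement 1 when $p$ is not critical.

*Step 5. The case $r_i\equiv p$.* In Case A, $\Psi=2+\Gamma-2y/p+\min(y,0)$ on the segment, so only $p=2$ remains to be treated. In Case B, $\Psi$ is constant on the segment. In both situations $0\in\mathcal M$.

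Take $B=B(x,0)$ with $\Psi(x,0)=T(0)$, so that $e^{-x}\approx\psi_n$. Proposition 1 and (3) give
$$\int_0^\infty\|f-f_{K_B}\|_{(s)}^pds\lesssim\psi_n^p .$$
In Case B, we use this kernel and (21) for $|\log s|\le C_2\gamma_n$, and the zero kernel elsewhere. In Case A, we use it for all $s$. We then have $V(K_B)\lesssim w\lesssim\psi_n^2$ and $W(K_B)\lesssim w/D$, where $D$ is of the order of a positive power of $n$. So (19) gives $\int_0^nU_s(K_B)^2ds\lesssim\psi_n^2$. Theorem 3 concludes the proof. $\square$
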